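# On the accuracy of confidence samplers without ergodicity assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The confidence sampler of Bardenet, Doucet and Holmes takes each Metropolis-Hastings decision from a subsample of the data, and errs with probability at most $\delta$. Its guarantee assumes that the ideal chain is uniformly ergodic, and bounds the bias by $\delta$ times a mixing time. Later perturbation bounds on general state spaces weaken the assumption, but still involve a rate of convergence. This article removes both the assumption and the rate. First, we prove a perturbation bound for Metropolis-Hastings chains in which no mixing quantity appears. Second, we add one condition to the stopping rule of the confidence sampler, and give an explicit tolerance $\delta(\theta,\theta')$. For a Gaussian random walk proposal and any posterior $\pi$, however multimodal or heavy-tailed, the resulting chain has a unique invariant distribution $\tilde\pi$, and $e^{-\varepsilon}\le d\tilde\pi/d\pi\le e^{\varepsilon}$. It inherits the uniform, geometric or polynomial convergence of the ideal chain whenever there is one. Finally, we quantify the price. With $n$ data points and $d$ parameters, the factor $\log(1/\delta)$ in the subsample size is of order $d\log n+\log(1/\varepsilon)$, and the term $d\log n$ cannot be avoided by a guarantee that relies only on the error probabilities.

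## 1 Introduction

Each iteration of the Metropolis-Hastings (MH) algorithm reads the whole dataset, which is prohibitive when the number $n$ of data points is large. The confidence sampler (Bardenet et al., 2014, 2015) reads data only until a concentration inequality settles the acceptance decision. It occasionally takes the wrong decision, so its invariant distribution is not the posterior. Bardenet et al. (2015, Proposition 7.1) bound the discrepancy when the ideal MH chain is uniformly ergodic, and they acknowledge that this assumption seldom holds.

Much work has since gone into weakening it. The resulting bounds multiply the error of one step by some measure of the time the ideal chain needs to mix. This is a serious restriction precisely when the posterior is far from Gaussian. With heavy tails, a random walk MH chain is not geometrically ergodic (Jarner and Hansen, 2000). With several well-separated modes, its mixing time is typically exponential in $n$, and an error probability small enough to compensate leaves nothing to gain from subsampling. Moreover, the user rarely knows the mixing time.

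We show that the mixing time can be dispensed with. It suffices that the errors in the acceptance probabilities be small in relative terms, and summable over a suitable partition of the possible moves. Both properties can be enforced with quantities the confidence sampler already requires. The bias is then controlled in the strong sense that *every* event has its posterior probability up to a factor $e^{\pm\varepsilon}$.

After fixing notation in Section 2, we review the available guarantees in Section 3. Section 4 contains the perturbation bound. In Section 5, we modify the confidence sampler and state our main result, Proposition 5.2. Section 6 gives two counterexamples that justify the modifications. Proofs are in the appendices.

## 2 Bayesian inference, MCMC, and the confidence sampler

### 2.1 The Metropolis-Hastings algorithm

Let $\ell_i(\theta)=\log p(x_i|\theta)$, and let the posterior density be

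$$\pi(\theta)\propto\gamma(\theta)=p(\theta)\exp\sum_{i=1}^n\ell_i(\theta).$$

Densities are taken with respect to Lebesgue or counting measure. We write $\Theta=\{p>0\}$, assume that each $\ell_i$ is finite on $\Theta$, and reject proposals outside $\Theta$. Given a proposal density $q$, the MH kernel $P$ accepts a move from $\theta$ to $\theta'$ with probability

$$\alpha(\theta,\theta')=1\wedge e^{\Delta},\qquad \Delta=\log\frac{\gamma(\theta')q(\theta|\theta')}{\gamma(\theta)q(\theta'|\theta)}.$$

Equivalently, it draws $u$ uniformly on $(0,1)$ and accepts if the *margin* $\mu=\Delta-\log u$ is positive. The *flux*

$$F(\theta,\theta')=\pi(\theta)q(\theta'|\theta)\alpha(\theta,\theta')=\min\{\pi(\theta)q(\theta'|\theta),\ \pi(\theta')q(\theta|\theta')\}$$

is symmetric. We use the convention $\|\nu-\nu'\|_{\rm TV}=\sup_S|\nu(S)-\nu'(S)|$.

### 2.2 The confidence sampler

As in Bardenet et al. (2015, Section 7.1), we are given proxies $\wp_i(\theta,\theta')$, possibly zero, whose sum over $i$ is cheap to compute. We also know a bound $C_{\theta,\theta'}$ on the absolute values of the residuals

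$$r_i=\ell_i(\theta')-\ell_i(\theta)-\wp_i(\theta,\theta').$$

Set $R=nC_{\theta,\theta'}$. We can write $\mu=\mu_0+\sum_ir_i$, where $\mu_0$ is available without reading data. If $I_1,I_2,\dots$ are independent and uniform on $\{1,\dots,n\}$, the variables $Y_s=\mu_0+nr_{I_s}$ have mean $\mu$ and lie in $[\mu_0-R,\mu_0+R]$.

Let $\bar Y_t$ and $\hat\sigma_t^2=t^{-1}\sum_{s\le t}(Y_s-\bar Y_t)^2$ be the mean and variance of the first $t$ of them. The empirical Bernstein inequality (Audibert et al., 2009, Theorem 1) states that for every $t\ge1$ and $\lambda>0$,

$$\mathbb P\big(|\bar Y_t-\mu|>c_t(\lambda)\big)\le3e^{-\lambda},\qquad c_t(\lambda)=\hat\sigma_t\sqrt{\frac{2\lambda}{t}}+\frac{6R\lambda}{t}.\tag{1}$$

The confidence sampler increases $t$ until the confidence interval excludes zero, with levels chosen so that the decision is wrong with probability at most $\delta$.

## 3 Existing guarantees

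### 3.1 Bounds based on a rate of convergence

Assume that $P^m(\theta,\cdot)\ge(1-\rho)\nu$ for all $\theta$ and some probability measure $\nu$. Bardenet et al. (2015, Proposition 7.1) show that the confidence sampler is then uniformly ergodic, and that its invariant distribution satisfies

$$\|\pi-\tilde\pi\|_{\rm TV}\le\frac{Am\delta}{1-\rho},\tag{2}$$

where $A$ is the prefactor in the convergence bound for $P$. Related results are due to Mitrophanov (2005) and Alquier et al. (2016).

Rudolf and Schweizer (2018) replace uniform ergodicity by Wasserstein contraction or geometric ergodicity, with a drift condition on the perturbed chain. Negrea and Rosenthal (2021) work with a spectral gap in $L^2(\pi)$. For Gibbs samplers under spatial mixing conditions, Lin et al. (2026) reduce the dependence on the relaxation time to a square root. All these bounds deteriorate as mixing slows down. The survey of Rudolf et al. (2024, Section 19.2.3) singles out multimodal targets as a case where propagating one-step errors gives poor estimates.

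If the mixing time is $e^{cn}$, a bound that grows like any power of it requires $\log(1/\delta)$ to be of order $n$. The radius in (1) then exceeds the trivial bound $R$ until $t$ is itself of order $n$.

### 3.2 Entrywise bounds

The work closest to ours concerns finite chains. O'Cinneide (1993) showed that relative errors $\delta$ in the transition probabilities of an $N$-state chain change each stationary probability by a factor $e^{O(N\delta)}$, whatever the mixing time. Solan and Vieille (2003) and Thiede et al. (2015) give further bounds of this kind. The idea that relative errors can be controlled without mixing comes from this literature.

These bounds are void when $N$ is infinite. Freidlin and Wentzell (2012, Chapter 6, Lemma 3.2) allow a general space divided into finitely many sets. However, the variation of the transition probabilities inside each set counts as an error, and is raised to a power proportional to the number of sets. Their bound therefore does not shrink to zero with $\delta$.

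### 3.3 Exact subsampling approaches

Cornish et al. (2019), Zhang et al. (2020) and Prado et al. (2024) use residual bounds to construct different kernels that leave $\pi$ exactly invariant. They have no bias, and we do not claim that the confidence sampler supersedes them. These kernels accept less often than MH. For instance, Zhang et al. guarantee a fraction $1-\varepsilon$ of the spectral gap of $P$ with batches of order $R+R^2/\varepsilon^2$. Our subject is the other family of methods, which approximate the MH decision itself.

## 4 A perturbation bound that ignores mixing

Let $K\ge1$. We call *$K$-product partition* a countable partition of $\Theta\times\Theta$ into measurable rectangles $\mathcal R_j=A_j\times A_j'$ such that, for some nonnegative measurable functions $\varphi_j,\psi_j$,

$$\varphi_j(\theta)\psi_j(\theta')\le F(\theta,\theta')\le K\varphi_j(\theta)\psi_j(\theta')\quad\text{on }\mathcal R_j.\tag{3}$$

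This is a local requirement. It says nothing on the mass of the rectangles, nor on how easily the chain travels between them.

**Proposition 4.1.** *Take a $K$-product partition and numbers $\delta_j\ge0$ such that*

$$20K\sum_j\delta_j\le\varepsilon\le1.$$

*Consider a sampler $(\theta_k)$ that proposes from $q$. Assume that, conditionally on the past and on the proposal, it accepts with a probability $\tilde\alpha$ satisfying*

$$|\tilde\alpha-\alpha(\theta,\theta')|\le\delta_j\,\alpha(\theta,\theta')\quad\text{whenever }(\theta,\theta')\in\mathcal R_j.\tag{4}$$

*(a) Let $\theta_0\sim\pi$, and let $T$ be an independent time with $\mathbb P(T=k)=\kappa(1-\kappa)^k$, $k\ge0$, for any $\kappa\in(0,1)$. The law of $\theta_T$ has a density $f$ with respect to $\pi$, and*

$$\operatorname{ess\,sup}f\le e^{\varepsilon}\operatorname{ess\,inf}f.\tag{5}$$

*(b) If $\tilde\alpha$ depends only on $(\theta,\theta')$, the sampler has an invariant distribution whose density $f$ with respect to $\pi$ satisfies (5).*

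The proof is in Appendix A. Since $\pi(f)=1$, inequality (5) implies $e^{-\varepsilon}\le f\le e^\varepsilon$. The perturbed chain need not be reversible, and in (a) it need not be Markov. In contrast with Section 3.2, the variation $K$ inside the rectangles only multiplies the errors, so a coarse partition can certify an arbitrarily small bias.

The proof looks at the level sets of $f$, as in Cheeger-type arguments (Lawler and Sokal, 1988). The flow across each level has to balance, and this forces some rectangle to carry an error comparable to the jumps of $f$ across that level. The key point is that rectangle $j$ can play this role only for a set of levels of logarithmic length at most $20K\delta_j$, whatever its mass.

Some summability is needed. Take $\pi(k)\propto k^{-2}$ on the positive integers, with proposals $k\pm1$, and multiply the acceptance probability of downward moves by $1-\delta$. The invariant measure is proportional to $k^{-2}(1-\delta)^{-k}$, which is not summable for any $\delta\in(0,1)$.

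Proposition 4.1 is not specific to subsampling. If $\Delta$ is replaced by any estimate $\hat\Delta$, for example the output of a numerical solver, then (4) holds as soon as $\mathbb E|e^{\hat\Delta-\Delta}-1|\le\delta_j$. This follows from $|1\wedge ab-1\wedge a|\le(1\wedge a)|b-1|$ for $a,b>0$.

## 5 An improved confidence sampler

### 5.1 Guarding the acceptance step

An error probability $\delta$ does not imply (4), because $\alpha$ may be much smaller than $\delta$. We therefore forbid acceptance while the confidence interval is very wide.

> **GuardedTest**$(\theta,\theta',u,\delta)$. For $j=1,2,\dots$:
>
> 1. Set $t=2^j$ and $\lambda_j=\log\big(3j(j+1)/\delta\big)$.
> 2. If $t\ge n$, compute $\mu$ from the whole dataset, accept if and only if $\mu>0$, and stop.
> 3. Extend the sample to $Y_1,\dots,Y_t$, and set $c=c_t(\lambda_j)$.
> 4. If $\bar Y_t<-c$, reject and stop.
> 5. If $\bar Y_t>c$ **and $c\le\lambda_j/2$**, accept and stop.

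Without the condition in bold, which we call the *guard*, this is the test of Bardenet et al. (2015) with doubling batch sizes. We refer to the $j$-th pass through the loop as look $j$.

**Proposition 5.1.** *Let $\delta\in(0,1)$.*

*(a) If $\mu>0$, the test rejects with probability at most $\delta$. If $\mu\le0$, it accepts with probability at most $\delta e^{2\mu}$. Its acceptance probability, averaged over $u$, thus satisfies*

$$-\delta\alpha\le\tilde\alpha-\alpha\le\delta\alpha(1-\alpha).\tag{6}$$

*(b) The test stops no later than look $j$ if $|\bar Y_t-\mu|\le c<\frac12\min(|\mu|,\lambda_j)$ at that look. In particular, let $\mu\ne0$ and $\tau=1+R^2/(1\wedge\mu^2)$. If $2^j>32\tau\lambda_j$, the test goes beyond look $j$ with probability at most $\delta/(j(j+1))$.*

The proof is in Appendix B. For the unguarded test, the corresponding sufficient condition for stopping is $c<|\mu|/2$. The guard matters only for acceptances, and it changes this condition only if $\mu>\log(6/\delta)$. Such margins are rare: when $\theta\sim\pi$ we have $\mathbb Ee^\Delta\le1$, hence $\mathbb P(\mu>y)\le e^{-y}$.

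### 5.2 Spreading the tolerance over the parameter space

Let $\Theta\subset\mathbb R^d$ and $q(\cdot|\theta)=\mathcal N(\theta,\Sigma)$, with $\Sigma$ positive definite. Fix any $\theta_\star\in\Theta$. Let $z(\theta)\in\mathbb Z^d$ be obtained by rounding each coordinate of $\sqrt d\,\Sigma^{-1/2}(\theta-\theta_\star)$ to the nearest integer.

We also need a crude bound $B(\theta)\ge|\log\gamma(\theta)-\log\gamma(\theta_\star)|$. This is not a new requirement, since Section 2.2 provides

$$B(\theta)=\Big|\log\frac{p(\theta)}{p(\theta_\star)}+\sum_i\wp_i(\theta_\star,\theta)\Big|+nC_{\theta_\star,\theta}.$$

Define

$$v(s)=\frac1{3(1+|s|)^2},\qquad V(z)=\prod_{i=1}^dv(z_i).$$

Given a target accuracy $\varepsilon\in(0,1]$, we run the guarded test with tolerance

$$\delta(\theta,\theta')=\frac{\varepsilon}{100}\,V\big(z(\theta)\big)\,V\big(z(\theta')-z(\theta)\big)\,v\big(B(\theta)+1\big)\,v\big(B(\theta')+1\big).\tag{7}$$

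This is computed without reading data, and without any knowledge of how $P$ behaves. Error thresholds that depend on the position have been used before, for instance by Davis et al. (2022) for local surrogate models.

### 5.3 Bias and speed of convergence

Let $\tilde P$ be the kernel of the guarded confidence sampler with tolerance (7), the proxies being any fixed measurable functions of $(\theta,\theta')$.

**Proposition 5.2.** *For every posterior $\pi$ as above, $\tilde P$ has a unique invariant distribution $\tilde\pi$. It satisfies*

$$e^{-\varepsilon}\le\frac{d\tilde\pi}{d\pi}\le e^{\varepsilon},\tag{8}$$

*and $\|\tilde P^k(\theta,\cdot)-\tilde\pi\|_{\rm TV}\to0$ for every $\theta\in\Theta$. Furthermore:*

*(a) If $P^m(\theta,\cdot)\ge(1-\rho)\nu$ for all $\theta$, then*

$$\|\tilde P^k(\theta,\cdot)-\tilde\pi\|_{\rm TV}\le\big[1-(1-\varepsilon/100)^m(1-\rho)\big]^{\lfloor k/m\rfloor}.$$

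*(b) If $\operatorname{Var}_\pi(Pg)\le(1-G)\operatorname{Var}_\pi(g)$ for some $G>0$ and all $g\in L^2(\pi)$, then for all such $g$,*

$$\operatorname{Var}_{\tilde\pi}(\tilde Pg)\le(1-e^{-2\varepsilon}G)\operatorname{Var}_{\tilde\pi}(g).$$

*(c) Let $\beta(k)=\sup_{0\le g\le1}\operatorname{Var}_\pi(P^kg)$, and define $\tilde\beta$ likewise from $\tilde P$ and $\tilde\pi$. For all integers $k,s\ge1$,*

$$\tilde\beta(k)\le e^\varepsilon\beta(s)+\exp\big(-e^{-2\varepsilon}k/s\big).$$

*If $\beta(k)=O(k^{-a})$ for some $a>0$, then $\tilde\beta(k)=O(k^{-a})$.*

The proof is in Appendix C. Compared with (2), the hypothesis of uniform ergodicity has gone, the factor $Am/(1-\rho)$ has gone, and total variation is replaced by a uniform bound on the density ratio. In particular,

$$|\tilde\pi(g)-\pi(g)|\le(e^\varepsilon-1)\,\pi\big(|g-\pi(g)|\big)$$

for every integrable $g$. The weights of the modes, tail probabilities and expectations of nonnegative functions are all correct up to a factor $e^{\pm\varepsilon}$. Part (a) recovers the convergence statement of Bardenet et al. (2015).

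Two extensions follow from the same proof. First, $q$ can be any proposal density that is continuous and positive on $\mathbb R^d\times\mathbb R^d$, with the change to (7) described in Appendix C. Second, suppose the proxies are recomputed along the trajectory, as in Bardenet et al. (2015, Section 7.2.2), or by any other rule that depends on the past. Then $(\theta_k)$ is no longer Markov, but Proposition 4.1(a) still applies: started from $\pi$, its law at a geometric time of any mean satisfies (8).

### 5.4 The subsampling cost

By Proposition 5.1(b), the test reads $O(\tau\log(6\tau/\delta))$ data points with probability at least $1-\delta$. The tolerance thus enters only through

$$\log\frac1{\delta(\theta,\theta')}=O\Big(\log\frac2\varepsilon+\sum_{i=1}^d\log\big[(2+|z_i(\theta)|)(2+|z_i(\theta')|)\big]+\log\big[(2+B(\theta))(2+B(\theta'))\big]\Big).$$

Take $\Sigma=I/n$ and $d\le n$. Wherever $B$ and the distances to $\theta_\star$ are at most polynomial in $n$, this is $O(d\log n+\log(1/\varepsilon))$.

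Inequality (8) also transfers any cost analysis made under $\pi$ to the equilibrium of the sampler itself. Since $-\log u$ has density at most one, $\mathbb P(|\mu|\le s)\le2s$. Hence $\tau$ is bounded in probability whenever $R$ is.

Now fix $d$ and $\varepsilon$, and let $n$ grow. If $R$, $z$ and $B$ are bounded in probability, as for a regular posterior expanded at its mode, an iteration reads $O_P(1)$ points.

Suppose instead that the posterior concentrates within $O_P(n^{-1/3})$ of several points of a bounded set, that the third derivatives of the $\ell_i$ are uniformly bounded, and that $B$ is polynomial in $n$ near those points. Second-order Taylor proxies at the nearest point give $R=O_P(1)$. An iteration then reads $O_P(\log n)$ points, and (8) holds however high the barriers between the modes.

## 6 Two counterexamples

### 6.1 The tolerance has to be this small

The volume of the parameter space, measured in steps, appears in (7). The next result shows that it must.

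**Proposition 6.1.** *Let $d\ge1$ and $M\ge2$ be integers, $L=\sqrt{8\log(2M^d-1)}$, and $q(\cdot|\theta)=\mathcal N(\theta,I)$. There is a density $\pi$, uniform on a subset of a cube of side $2ML$, with the following property. For every $\delta\in(0,1)$, there is an acceptance probability with $(1-\delta)\alpha\le\tilde\alpha\le\alpha$ such that every invariant distribution of the corresponding kernel satisfies*

$$\|\tilde\pi-\pi\|_{\rm TV}\ge\frac12-\frac{2}{\delta(M^d-1)}.$$

The proof is in Appendix D. For a cube of side $S\ge d$, with $S$ larger than an absolute constant, one can take $M\ge S^{1/3}$. A constant tolerance that guarantees a bias below $1/4$ for all such targets must therefore satisfy $\log(1/\delta)\ge\frac d3\log S-O(1)$.

The unit cube with $\Sigma=I/n$ corresponds to $S=\sqrt n$. For $n\ge d^2$, the term $d\log n$ of Section 5.4 is thus of the right order. This concerns guarantees that use only the error probabilities. It does not constrain methods that enforce detailed balance.

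### 6.2 The guard cannot be dropped

Let $\Theta=\{-1,0,1\}$, with a flat prior, proposals $\theta\pm1$, no proxies, and $C_{\theta,\theta'}=\max_i|r_i|$. For $n$ even and $H>0$, take

$$\ell_i(-1)=2(-1)^iH/n,\qquad\ell_i(0)=-H/n,\qquad\ell_i(1)=0,$$

so that $\pi\propto(1,e^{-H},1)$. Fix $\delta$, let $t=2^j$ be the first sample size with $t\ge18\lambda_j$, and take $n>t$.

For moves between $0$ and $1$, all residuals are equal and the decisions are exact. For the move from $-1$ to $0$, we have $R=3H$, and half of the values $nr_i$ equal $H$. With probability $2^{-t}$, the first $t$ draws all fall in this half. In that case the sample mean exceeds $H$ at every look up to $j$, and $c=18H\lambda_j/t\le H$ at look $j$. The unguarded test then accepts.

The chain is a birth-and-death chain, so detailed balance gives

$$\frac{\tilde\pi(-1)}{\tilde\pi(1)}=\frac{\tilde\alpha(0,-1)\,\tilde\alpha(1,0)}{\tilde\alpha(-1,0)\,\tilde\alpha(0,1)}\le2^te^{-H}.$$

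As $H$ grows, the unguarded sampler loses a mode of posterior mass close to $1/2$. Since $t=O(\log(2/\delta))$, this remains true if $\delta$ decreases polynomially in $H$, as it does in (7).

With the guard, Proposition 4.1 applies to the partition into single pairs, with $K=1$ and four nonzero $\delta_j$. For $\delta\le1/80$ it gives $e^{-80\delta}\le\tilde\pi/\pi\le e^{80\delta}$, for every $H$.

## 7 Discussion

We have shown that the accuracy of a confidence sampler can be guaranteed without any assumption on the convergence of the underlying MH chain. The user chooses $\varepsilon$, the tolerance follows from (7), and the invariant density is within a factor $e^{\pm\varepsilon}$ of the posterior. Uniform, geometric and polynomial rates carry over when they exist.

The result has limits. It does not make a slowly mixing chain mix faster. It does not construct proxies, and the subsampling gain still depends on the residuals being small. When the mixing time is short and known, (2) allows a larger tolerance than (7), especially in high dimension.

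For a short run, a union bound over the iterations may also be cheaper than (7), although its cost grows without bound with the length of the run. The two can be combined. Using the larger of (7) and $\varepsilon/(k(k+1))$ at iteration $k$ gives a trajectory that can be coupled to that of $\tilde P$ forever, except with probability at most $2\varepsilon$.

Proposition 6.1 relies on a very contorted posterior. It would be useful to identify checkable geometric conditions under which the factor $d$ can be reduced while keeping the uniform bound (8).

## Appendix A: proof of Proposition 4.1

We start with an inequality for independent variables.

**Lemma A.1.** *Let $X,Y$ be independent real random variables with medians $m_X,m_Y$. For $s\in\mathbb R$, let $E$ be the event that exactly one of $X,Y$ exceeds $s$, and let $D=\min(|s-m_X|,|s-m_Y|)$. Then*

$$\mathbb E\big[|X-Y|\,1_E\big]\ge\frac D2\,\mathbb P(E).$$

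*Proof.* We may assume $D>0$.

If $s$ is above both medians, consider the events $\{X>s,\,Y\le m_Y\}$ and $\{Y>s,\,X\le m_X\}$. They are disjoint subsets of $E$, and $|X-Y|\ge D$ on both. Their total probability is at least $\frac12[\mathbb P(X>s)+\mathbb P(Y>s)]\ge\frac12\mathbb P(E)$.

If $s$ is below both medians, the same argument applies to $\{X\le s,\,Y\ge m_Y\}$ and $\{Y\le s,\,X\ge m_X\}$.

Otherwise, say $m_X<s<m_Y$. The event $\{X\le m_X,\,Y\ge m_Y\}$ is contained in $E$ and has probability at least $1/4$. On this event $|X-Y|\ge2D$. ∎

**Proof of (a).** By induction, the law of each $\theta_k$ is absolutely continuous with respect to $\pi$. So is the law $\nu$ of $\theta_T$, and we write $\nu=f\pi$. If $\nu'$ is the law of $\theta_{T+1}$, then $\nu=\kappa\pi+(1-\kappa)\nu'$, that is,

$$(1-\kappa)(\nu-\nu')=\kappa(\pi-\nu).\tag{9}$$

Fix a level $s$ with $\operatorname{ess\,inf}f<s<\operatorname{ess\,sup}f$, and let $S=\{f>s\}$. Then $0<\pi(S)<1$ and

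$$\frac{\nu(S)}{\pi(S)}>s\ge\frac{\nu(S^c)}{\pi(S^c)},$$

so $\nu(S)>\pi(S)$. By (9), $\nu(S)<\nu'(S)$. Equivalently,

$$\mathbb P(\theta_T\in S,\ \theta_{T+1}\notin S)<\mathbb P(\theta_T\notin S,\ \theta_{T+1}\in S).$$

Let $\bar\delta$ be the function equal to $\delta_j$ on $\mathcal R_j$. Bounding each side with (4) gives

$$\iint_{S\times S^c}(1-\bar\delta)f(\theta)F<\iint_{S^c\times S}(1+\bar\delta)f(\theta)F,$$

where integrals are over $(\theta,\theta')$. They are finite, since $\iint f(\theta)F\le1$.

Let $E_s=(S\times S^c)\cup(S^c\times S)$ and $J=|f(\theta)-f(\theta')|$. By the symmetry of $F$,

$$\iint_{S\times S^c}f(\theta)F-\iint_{S^c\times S}f(\theta)F=\frac12\iint_{E_s}JF.$$

On $E_s$, the smaller of $f(\theta)$ and $f(\theta')$ is at most $s$, so $f(\theta)\le s+J$. Therefore

$$\iint_{E_s}JF<2\iint_{E_s}\bar\delta\,(s+J)F.$$

Splitting both sides over the partition, we find an index $j$ such that

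$$(1-2\delta_j)\iint_{E_s\cap\mathcal R_j}JF<2\delta_js\iint_{E_s\cap\mathcal R_j}F.\tag{10}$$

Note that $\delta_j\le1/20$. The inequality is strict, so $E_s\cap\mathcal R_j$ has positive flux. By (3), $\varphi_j$ and $\psi_j$ then have finite positive integrals over $A_j$ and $A_j'$.

Draw $\theta\in A_j$ and $\theta'\in A_j'$ independently, with densities proportional to $\varphi_j$ and $\psi_j$. Let $m_j$ and $m_j'$ be medians of $X=f(\theta)$ and $Y=f(\theta')$, chosen once and for all. They do not depend on $s$. By (3) and (10),

$$(1-2\delta_j)\,\mathbb E\big[|X-Y|\,1_{E_s}\big]<2K\delta_js\,\mathbb P(E_s).$$

Lemma A.1 now yields

$$\min\big(|s-m_j|,\ |s-m_j'|\big)\le\eta_js,\qquad\eta_j=\frac{4K\delta_j}{1-2\delta_j}\le\frac{40}9K\delta_j\le\frac29.$$

For any $m\ge0$, the set $\{s>0:|s-m|\le\eta_js\}$ has measure at most

$$\log\frac{1+\eta_j}{1-\eta_j}\le\frac{2\eta_j}{1-\eta_j^2}\le10K\delta_j$$

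under $ds/s$. We have shown that the interval $(\operatorname{ess\,inf}f,\operatorname{ess\,sup}f)$ is covered by at most two such sets for each $j$. Its measure under $ds/s$ is thus at most $20K\sum_j\delta_j\le\varepsilon$. This is (5), and it shows in particular that $f$ is essentially bounded away from zero and infinity.

**Proof of (b).** Let $\tilde P$ be the kernel of the sampler, and $f_\kappa$ the density in (a). We have $b_\kappa\le f_\kappa\le e^\varepsilon b_\kappa$ for some $b_\kappa\in[e^{-\varepsilon},1]$. Along some sequence $\kappa\to0$, $b_\kappa$ converges to a limit $b$, and $f_\kappa$ converges weakly in $L^2(\pi)$ to a limit $f$. Then $\pi(f)=1$ and $b\le f\le e^\varepsilon b$.

For $g$ measurable with $0\le g\le1$, equation (9) gives

$$\big|\pi\big(f_\kappa(g-\tilde Pg)\big)\big|\le\frac{\kappa}{1-\kappa}.$$

The function $g-\tilde Pg$ is bounded, so we can pass to the limit. Hence $f\pi$ is invariant. ∎

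## Appendix B: proof of Proposition 5.1

**Proof of (a).** A decision taken in Step 2 is correct. For the other steps, note that $\sum_j3e^{-\lambda_j}=\delta$.

If $\mu>0$, a rejection at look $j$ implies $|\bar Y_t-\mu|>c_t(\lambda_j)$. By (1) and a union bound, the test rejects with probability at most $\delta$.

Now let $\mu=-y\le0$. An acceptance at look $j$ implies $\bar Y_t>c$ and $c\le\lambda_j/2$, where $c=c_t(\lambda_j)$. Since $c_t(\lambda)/\lambda$ is nonincreasing in $\lambda$,

$$\bar Y_t-\mu>c+y\ge c\,\frac{\lambda_j+2y}{\lambda_j}\ge c_t(\lambda_j+2y).$$

By (1), applied with the deterministic value $\lambda=\lambda_j+2y$, this has probability at most $3e^{-\lambda_j}e^{-2y}$. Summing over $j$ gives $\delta e^{2\mu}$.

It remains to integrate over $u$. The values $u<\alpha$ have $\mu>0$, so $\tilde\alpha\ge(1-\delta)\alpha$. If $\alpha=1$, the upper bound in (6) is trivial. If $\alpha<1$, the values $u\ge\alpha$ have $e^{2\mu}=\alpha^2/u^2$, so

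$$\tilde\alpha-\alpha\le\delta\int_\alpha^1\frac{\alpha^2}{u^2}\,du=\delta\alpha(1-\alpha).$$

**Proof of (b).** Under the stated condition, $|\bar Y_t|\ge|\mu|-c>c$ and the guard holds. Either Step 4 or Step 5 then stops the test.

Next, $\hat\sigma_t\le R$, and $\tau$ is at least both $R^2/(1\wedge\mu^2)$ and $R/(1\wedge|\mu|)$. If $t>32\tau\lambda_j$, each of the two terms of $c_t(\lambda_j)$ is therefore smaller than $(1\wedge|\mu|)/4$. As $\lambda_j>1$, the test can go beyond look $j$ only if $|\bar Y_t-\mu|>c$. This has probability at most $3e^{-\lambda_j}=\delta/(j(j+1))$. ∎

## Appendix C: proof of Proposition 5.2

**A product partition.** Let $h(\theta)=\lfloor\log\gamma(\theta)-\log\gamma(\theta_\star)\rfloor$. For $z\in\mathbb Z^d$ and $h\in\mathbb Z$, set

$$A_{z,h}=\{\theta\in\Theta:\ z(\theta)=z,\ h(\theta)=h\}.$$

The rectangles $A_{z,h}\times A_{z',h'}$ partition $\Theta\times\Theta$. Since $q$ is symmetric, $F=\min\{\pi(\theta),\pi(\theta')\}\,q(\theta'|\theta)$. On each rectangle, the minimum varies by a factor at most $e$.

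To handle $q$, write $\Sigma^{-1/2}(\theta-\theta_\star)=z/\sqrt d+\zeta$, so that $\|\zeta\|\le1/2$, and define $\zeta'$ likewise. On the rectangle,

$$q(\theta'|\theta)\propto\exp\Big(-\frac12\Big\|\frac{z'-z}{\sqrt d}+\zeta'-\zeta\Big\|^2\Big)$$

is the product of a function of $\zeta$, a function of $\zeta'$, and $e^{\zeta^T\zeta'}$. The last factor lies in $[e^{-1/4},e^{1/4}]$. Thus (3) holds with $K=5>e^{3/2}$.

Since $|h(\theta)|\le B(\theta)+1$, the tolerance (7) is at most

$$\delta_{z,h,z',h'}=\frac\varepsilon{100}V(z)V(z'-z)v(h)v(h')$$

on this rectangle. As $\sum_{s\in\mathbb Z}v(s)<1$, these numbers sum to at most $\varepsilon/100$. Inequality (6) implies (4), so Proposition 4.1(b) provides an invariant distribution $\tilde\pi=f\pi$ with

$$b\le f\le e^\varepsilon b,\qquad b\in[e^{-\varepsilon},1].\tag{11}$$

This proves (8).

For a general continuous positive $q$, partition $\mathbb R^{2d}$ into countably many cubes on which $q(\theta'|\theta)$ and $q(\theta|\theta')$ each vary by a factor at most $e^{1/2}$. This is possible by uniform continuity of $\log q$ on bounded sets. Give the cubes positive weights summing to one, and replace the two factors $V$ in (7) by the weight of the cube containing $(\theta,\theta')$. After splitting each cube according to $(h(\theta),h(\theta'))$, the flux varies by a factor at most $e^{3/2}$ on each piece. The rest of the proof is unchanged.

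**Uniqueness and convergence.** Let $\delta_0=\varepsilon/100$. By (6), $\tilde\alpha\ge(1-\delta_0)\alpha$ and $1-\tilde\alpha\ge(1-\delta_0)(1-\alpha)$. Hence

$$\tilde P(\theta,\cdot)\ge(1-\delta_0)P(\theta,\cdot)\quad\text{for all }\theta.\tag{12}$$

The density $q\tilde\alpha$ of accepted moves is positive on $\Theta\times\Theta$, so $\tilde P$ is $\tilde\pi$-irreducible and aperiodic. For such a kernel, the invariant distribution is unique, and $\tilde P^k(\theta,\cdot)\to\tilde\pi$ in total variation for $\tilde\pi$-almost every $\theta$ (Tierney, 1994, Theorem 1).

From any $\theta\in\Theta$, a move is accepted after an almost surely finite time, and the new state has a law absolutely continuous with respect to $\tilde\pi$. Conditioning on this move and using dominated convergence gives convergence from every $\theta$.

**Proof of (a).** By (12), $\tilde P^m(\theta,\cdot)\ge(1-\delta_0)^m(1-\rho)\nu$. The bound is then Doeblin's coupling inequality, as in Bardenet et al. (2014).

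**Proof of (b).** By the law of total variance,

$$\mathcal D(g):=\operatorname{Var}_\pi(g)-\operatorname{Var}_\pi(Pg)=\int\operatorname{Var}_{P(\theta,\cdot)}(g)\,\pi(d\theta).$$

Define $\tilde{\mathcal D}$ likewise from $\tilde P$ and $\tilde\pi$. A variance is the infimum over constants $y$ of the integral of $(g-y)^2$. So (11), (12) and $1-\delta_0\ge e^{-\varepsilon}$ give

$$\operatorname{Var}_{\tilde\pi}(g)\le e^\varepsilon b\operatorname{Var}_\pi(g),\qquad\tilde{\mathcal D}(g)\ge e^{-\varepsilon}b\,\mathcal D(g).\tag{13}$$

Thus $\mathcal D\ge G\operatorname{Var}_\pi$ implies $\tilde{\mathcal D}\ge e^{-2\varepsilon}G\operatorname{Var}_{\tilde\pi}$, which is (b).

**Proof of (c).** We use a weak Poincaré inequality, a technique due to Röckner and Wang (2001) and developed for MCMC by Andrieu et al. (2022). Since $P$ is a self-adjoint contraction of $L^2(\pi)$, the spectral theorem gives $\mathcal D(P^ig)\le\mathcal D(g)$. For $0\le g\le1$,

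$$\operatorname{Var}_\pi(g)=\operatorname{Var}_\pi(P^sg)+\sum_{i=0}^{s-1}\mathcal D(P^ig)\le\beta(s)+s\mathcal D(g).$$

Apply this to $\tilde P^kg$, which also takes values in $[0,1]$, and let $w_k=\operatorname{Var}_{\tilde\pi}(\tilde P^kg)$. By (13),

$$w_k\le e^\varepsilon\beta(s)+e^{2\varepsilon}s\,(w_k-w_{k+1}).\tag{14}$$

Rearranging,

$$w_{k+1}-e^\varepsilon\beta(s)\le\big(1-e^{-2\varepsilon}/s\big)\big(w_k-e^\varepsilon\beta(s)\big).$$

Iterating from $w_0\le1$ proves the first claim.

Finally, assume $\beta(s)\le\beta_0s^{-a}$ with $\beta_0>0$. As long as $w_k>0$, take $s=\lceil(2e^\varepsilon\beta_0/w_k)^{1/a}\rceil$ in (14). Since $w_k\le1$, this gives $w_{k+1}\le w_k(1-c_0w_k^{1/a})$, with $c_0\in(0,1)$ depending only on $a$ and $\beta_0$. Therefore $w_{k+1}^{-1/a}\ge w_k^{-1/a}+c_0/a$ unless $w_{k+1}=0$. It follows that $w_k\le(c_0k/a)^{-a}$, uniformly in $g$. ∎

## Appendix D: proof of Proposition 6.1

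Take a path that visits each point of the grid $\{0,2,\dots,2(M-1)\}^d$ once, moving between neighbours, and insert the midpoint of each of its edges. This gives $N=2M^d-1\ge3$ points of $\mathbb Z^d$.

Two of these points are at distance one only if they are consecutive. Indeed, by parity one must be a grid point and the other a midpoint, and a midpoint is adjacent to no grid point other than its two endpoints. Multiply all points by $L$ and call them $y_0,\dots,y_{N-1}$. Consecutive points are at distance $L$, and all other pairs are at distance at least $\sqrt2L$.

Let $D_k$ be disjoint balls of equal radius centred at the $y_k$. Choose the radius so small that the balls fit in a cube of side $2ML$, and that

$$\Big|\frac{q(\theta'|\theta)}{q(y_l|y_k)}-1\Big|\le\frac1{8N}\quad\text{for all }\theta\in D_k,\ \theta'\in D_l.$$

Let $\pi$ be uniform on their union, so that $\alpha=1$ for all moves within it. Set $\tilde\alpha=1-\delta$ for moves from $D_k$ to $D_{k+1}$, and $\tilde\alpha=\alpha$ otherwise.

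Let $p_0=\operatorname{vol}(D_0)\,q(y_1|y_0)$. From $D_k$, the probability of proposing a given consecutive ball is $p_0$, up to a relative error $1/(8N)$. For each ball $D_l$ with $|l-k|\ge2$, it is at most $2p_0e^{-L^2/2}=2p_0N^{-4}$.

Let $g=k^2$ on $D_k$. For $\theta\in D_k$ with $0<k<N-1$,

$$\frac{\tilde Pg(\theta)-g(\theta)}{p_0}\le(1-\delta)(2k+1)-(2k-1)+\frac{4N}{8N}+\frac{2N^3}{N^4}\le4-2\delta k.$$

The final bound also holds at the two ends. At $k=0$ the first two terms are replaced by $1-\delta$, and at $k=N-1$ by $-(2k-1)$. Both are at most $2-\delta(2k+1)$.

Integrating against an invariant distribution $\tilde\pi$ gives $\sum_kk\,\tilde\pi(D_k)\le2/\delta$. Let $U$ be the union of the balls with $k\ge(N-1)/2=M^d-1$. Then $\pi(U)\ge1/2$, while Markov's inequality gives

$$\tilde\pi(U)\le\frac2{\delta(M^d-1)}.\qquad∎$$
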